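\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\vep}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title[Degeneration of Fluctuations]{Degeneration of Fluctuations for
Sample Covariance Matrices with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\W_n=\frac1n\Y_n\Y_n^*$, where both dimensions of $\Y_n$ are
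proportional to $n$ and its centered, unit variance entries fall into
independent classes, with arbitrary dependence inside each class.
Friesen, L\"owe and Stolz (2013) obtained possibly degenerate Gaussian
fluctuations for the traces of powers of $\W_n$ when the classes have size
$n^{o(1)}$. We ask how large the classes must be for the fluctuations to
disappear. For $k\ge2$ and classes of size $o(n^{1-1/k})$, we show that the
trace of any monic polynomial of degree $k$ in $\W_n$ has asymptotically at
least the variance that the Chebyshev polynomial has in the Wishart case.
For $k=2,3,5$ we construct sign matrices with classes of size
$\calo(n^{1-1/k})$ that obey the Mar\v{c}enko-Pastur law and whose first $k$
traces are deterministic. For all other $k$, the exponent $1-1/k$ is optimal
if Erd\H{o}s's girth conjecture holds.
\end{abstract}

\maketitle

\section{Introduction}

Many statistics of high-dimensional data are functions of the eigenvalues of
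a sample covariance matrix
$$\W_n=\frac1n\Y_n\Y_n^*,$$
where $\Y_n$ is an $s(n)\times t(n)$ array of centered random variables of
unit variance, and $s(n)$, $t(n)$ grow proportionally to $n$. For independent
entries with bounded moments, the traces $\tr(\W_n^k)$ have Gaussian
fluctuations of order one (Jonsson \cite{Jon}), and shifted Chebyshev
polynomials diagonalize their covariance (Cabanal-Duvillard \cite{CD},
Kusalik, Mingo and Speicher \cite{KMS}). The first trace need not fluctuate
at all, as it is constant for a matrix of signs. No choice of independent
entries has the same effect on a higher trace.

Schenker and Schulz-Baldes \cite{SSB}, for Wigner matrices, and Friesen,
L\"owe and Stolz \cite{FLS}, for sample covariance matrices, allowed the
entries to be grouped into classes within which the joint distribution is
unrestricted. They found that the fluctuations remain Gaussian if the classes
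have size $n^{o(1)}$. Both papers leave room for a degenerate limit. In
\cite{SSB}, nondegeneracy is a hypothesis of the standardized limit theorems,
and it is verified in special cases, such as real entries that coincide
within each class. The difficulty is that covariances between dependent
entries may have either sign, so that the terms of the variance may cancel.
A lower bound on the variance is likewise an input to Chatterjee's normal
approximation for correlated Gaussian matrices \cite{Cha}. For recent limit
theorems under other kinds of dependence, see \cite{EL,YZ}. We know of no
earlier lower bound that admits arbitrary classes of polynomial size.

The present paper shows that complete cancellation can occur, and that the
class size it requires is tied to a problem in extremal graph theory. If the
classes have size $o(n^{1-1/k})$, where $k\ge2$, then no monic polynomial of
degree $k$ has a smaller asymptotic variance than the Wishart minimum. On the
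other hand, a graph with many edges and no cycle of length at most $2k$ gives
a matrix of signs for which $\tr(\W_n),\ldots,\tr(\W_n^k)$ are constant. For
$k=2,3,5$ the two results meet, at class sizes of order $n^{1/2}$, $n^{2/3}$
and $n^{4/5}$. For the remaining $k$ a gap is left, but a larger exponent in
the lower bound would disprove Erd\H{o}s's girth conjecture.

The closest earlier work concerns matrices with a prescribed pattern of zeros.
Neuwirth \cite{Neu} characterized by their girth the patterns on which changes
of sign preserve the Schatten $2k$-norm. The easy direction of his theorem
underlies our examples. Harcharras, Neuwirth and Oleszkiewicz \cite{HNO},
using an inequality of Pisier \cite{Pis}, gave a Schatten norm proof of
Erd\H{o}s's theorem that $Cn^{1+1/k}$ edges force a closed trail of length
$2k$ (see also Bondy and Simonovits \cite{BS}). Janzer \cite{Jan} proved
that in a nearly regular graph with many more than $n^{1+1/k}$ edges, most
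closed walks of length $2k$ are cycles. Our lower bound rests on a counterpart
of these counting results in which the edges are replaced by arbitrary
orthogonal matrices. Different orderings of the same $2k$ matrices may then
cancel, and the main task is to control this effect.

Section \ref{results} contains the model and the results. Section \ref{facts}
collects some estimates for Schatten norms. They are used in Section
\ref{folding} to show that only dihedral orderings interact. Sections
\ref{trunc} and \ref{random} finish the proof of the lower bound, and the
examples are constructed in Section \ref{examples}.

\section{Set-up and main results}
\label{results}

Write $[n]=\{1,\ldots,n\}$. Let $\K$ be $\R$ or $\C$, and put
$d=\dim_\R\K$. By an \emph{ensemble} we mean a sequence of random matrices
$\Y_n=(a_n(p,q))\in\K^{s(n)\times t(n)}$, defined for all large $n$, together
with equivalence relations $\sim_n$ on $[s(n)]\times[t(n)]$, such that
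\begin{itemize}
\item[(E1)] $s(n)/n\to\kappa$ and $t(n)/n\to\mu$, where
$\kappa,\mu\in(0,\infty)$,
\item[(E2)] the entries are centered, satisfy $\E|a_n(p,q)|^2=1$, and have
finite moments of all orders,
\item[(E3)] the random vectors $(a_n(p,q))_{(p,q)\in\alpha}$, where $\alpha$
runs through the classes of $\sim_n$, are independent.
\end{itemize}
Condition (E3) is the form of independence that is used in the proofs of
\cite{FLS}. As in that paper, $\beta_2(n)$ denotes the size of the largest
class, and $\W_n=\frac1n\Y_n\Y_n^*$. We quote the following result for
comparison only.

\begin{theorem}[{\cite[Theorem 2.3(a) and Lemma 4.1]{FLS}}]
\label{known}
Suppose that the moments of each order of the entries are uniformly bounded,
and that $\beta_2(n)=\calo(n^\vep)$ for every $\vep>0$. Then all joint
cumulants of order at least three of the traces $\tr(\W_n^k)$, $k\ge1$, tend
to zero.
\end{theorem}

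Our first main result is a lower bound on the fluctuations. Put
$$\nu_k:=\frac{2k}{d}\,(\kappa\mu)^k.$$

\begin{theorem}
\label{lower}
Let $k\ge2$, and consider an ensemble with $\beta_2(n)=o(n^{1-1/k})$. For
each $n$ let $f_n$ be a real monic polynomial of degree $k$.
\begin{itemize}
\item[(a)] We have $\liminf_{n\to\infty}\Var(\tr f_n(\W_n))\ge\nu_k$.
\item[(b)] If, in addition, the fourth moments of the entries are uniformly
bounded, then there is $c=c(k,\kappa,\mu)>0$ such that
$$\liminf_{n\to\infty}\ \inf_{x\in\R}\
\PP\big(|\tr f_n(\W_n)-x|\ge c\big)\ge c.$$
\end{itemize}
\end{theorem}

The constant $\nu_k$ is best possible. It is the limiting variance for
independent standard Gaussian entries in $\K$ and
$$f_n(x)=(\kappa\mu)^{k/2}\,
T_k\Big(\frac{x-\kappa-\mu}{\sqrt{\kappa\mu}}\Big),
\qquad T_k(2\cos\vartheta)=2\cos(k\vartheta),$$
see \cite{CD,KMS,FLS}. The theorem places no restriction on the shape of the
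classes, and $\|\E\W_n\|$ may be unbounded. It does not assert that the
fluctuations are Gaussian.

Our second main result shows that, for three values of $k$, one cannot
replace $o(n^{1-1/k})$ by $\calo(n^{1-1/k})$.

\begin{theorem}
\label{polygon}
Let $k\in\{2,3,5\}$ and $\kappa,\mu\in(0,\infty)$. There is an ensemble with
entries $\pm1$ such that
\begin{itemize}
\item[(a)] $\beta_2(n)=\calo(n^{1-1/k})$, and each class lies in a single
column,
\item[(b)] $\tr(\W_n),\ldots,\tr(\W_n^k)$ are deterministic,
\item[(c)] $\E\W_n=\frac{t(n)}n\Id$, and the mean empirical eigenvalue measure
of $\W_n$ has the same Mar\v{c}enko-Pastur limit as for independent entries.
\end{itemize}
\end{theorem}

For general $k$ there is a transfer principle. Recall that the girth of a
graph is the length of its shortest cycle.

\begin{theorem}
\label{transfer}
Let $k\ge2$, $0<\gamma\le\frac12$ and $c_0>0$. Suppose that for all large $N$
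there is a graph with $N$ vertices, at least $c_0N^{1+\gamma}$ edges, and
girth greater than $2k$. Then for all $\kappa,\mu\in(0,\infty)$ there is an
ensemble with entries $\pm1$ and $\beta_2(n)=\calo(n^{1-\gamma}\log n)$ for
which $\tr(\W_n),\ldots,\tr(\W_n^k)$ are deterministic.
\end{theorem}

Lazebnik, Ustimenko and Woldar \cite{LUW} proved that the hypothesis holds
for every $k\ge2$ with $\gamma=2/(3k-2)$. Erd\H{o}s's girth conjecture, which
goes back to \cite{Erd}, states that it holds with $\gamma=1/k$. So the
critical exponent of $\beta_2(n)$ for the degeneration of $\tr(\W_n^k)$ always
lies between $1-\frac1k$ and $1-\frac2{3k-2}$. It equals $1-\frac1k$ for
$k=2,3,5$, and for every other $k$ for which the conjecture is true.

Considering all degrees at once, we obtain two unconditional thresholds. The
first of them shows that the components with $k\ge2$ in Theorem \ref{known}
never degenerate.

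\begin{cor}
\label{alldegrees}
~
\begin{itemize}
\item[(a)] If $\beta_2(n)=o(\sqrt n)$, then for each $k\ge2$ the covariance
matrix of $(\tr(\W_n^2),\ldots,\tr(\W_n^k))$ has determinant at least
$\nu_2\cdots\nu_k-o(1)$. With $\beta_2(n)=\calo(\sqrt n)$, all these
determinants may vanish.
\item[(b)] If $\Var(\tr(\W_n^k))\to0$ for every $k$, then
$\beta_2(n)\ge n^{1-o(1)}$. There is an ensemble with $\beta_2(n)=o(n)$ in
which each $\tr(\W_n^k)$ is deterministic for all large $n$.
\end{itemize}
\end{cor}

\begin{proof}
The determinant is the product, over $j=2,\ldots,k$, of the least variance of
$\tr f(\W_n)$ with $f\in x^j+\mathrm{span}(x^2,\ldots,x^{j-1})$. Hence (a)
follows from Theorems \ref{lower} and \ref{polygon}. For the first claim in
(b), apply Theorem \ref{lower} along subsequences. For the second, apply
Theorem \ref{transfer} with $\gamma=2/(3k-2)$ and let $k=k(n)$ tend to
infinity slowly enough.
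\end{proof}

\begin{remark}
For the diagonalization by Chebyshev polynomials, \cite{FLS} also requires
that only $o(n^2)$ pairs of distinct equivalent entries share a row or a
column. This is assumed neither in Theorem \ref{known} nor in Theorem
\ref{lower}, and our examples do not satisfy it. We make no claim of
sharpness under that additional condition.
\end{remark}

Theorem \ref{lower} comes from a deterministic inequality. We regard
$\K^{s\times t}$ as a real Euclidean space with inner product
$\langle X,X'\rangle=\mathrm{Re}\,\tr(X'X^*)$ and norm $\|\cdot\|_2$. Given a
finite family $X=(X_\alpha)$ in this space and a set $\Lambda$ of $2k$
indices, put
\begin{equation}
\label{clambda}
c_\Lambda(X):=\sum\tr\big(X_{\alpha_1}X_{\alpha_2}^*\cdots
X_{\alpha_{2k-1}}X_{\alpha_{2k}}^*\big),
\end{equation}
where the sum is over all orderings $(\alpha_1,\ldots,\alpha_{2k})$ of
$\Lambda$. Reversing an ordering conjugates the trace, so $c_\Lambda(X)$ is
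real. Define
$$w_k(X):=\sum_{\#\Lambda=2k}c_\Lambda(X)^2.$$

\begin{theorem}
\label{determ}
For $k\ge2$, $K\ge1$ and $\vep>0$ there is $\delta>0$ with the following
property. Let $K^{-1}\le s/t\le K$, let the matrices
$X_\alpha\in\K^{s\times t}$ be pairwise orthogonal, and put
$S=\sum_\alpha\|X_\alpha\|_2^2$. If
$\max_\alpha\|X_\alpha\|_2^2\le\delta S\,(s+t)^{-1-1/k}$, then
$$w_k(X)\ge(1-\vep)\,\frac{2k}{d}\Big(\frac{S^2}{st}\Big)^k.$$
\end{theorem}

If the $X_\alpha$ are the matrix units that belong to the edges of a bipartite
graph, then $S$ is the number of edges, and $c_\Lambda(X)\ne0$ precisely when
$\Lambda$ is the edge set of a closed trail. Thus Theorem \ref{determ}
contains the theorem of Erd\H{o}s mentioned in the introduction.

\section{Some facts about Schatten norms}
\label{facts}

Fix $k\ge2$. The letter $C$ stands for constants that depend only on $k$.
\emph{Random signs} are always independent and uniform on $\{\pm1\}$. We
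write $\|X\|$ for the operator norm of a real matrix, and
$\|X\|_{2k}^{2k}=\tr((XX^t)^k)$. For real random matrices with any joint
distribution, H\"older's inequality gives
\begin{equation}
\label{holder}
|\E\tr(X_1\cdots X_{2k})|\le
\prod_{i=1}^{2k}\big(\E\|X_i\|_{2k}^{2k}\big)^{1/(2k)}.
\end{equation}
The noncommutative Khintchine inequality \cite{LP} states that for
deterministic real rectangular matrices $X_i$ and random signs $\xi_i$,
\begin{equation}
\label{nck}
\E\Big\|\sum_i\xi_iX_i\Big\|_{2k}^{2k}\le
C\tr\Big(\Big(\sum_iX_iX_i^t\Big)^k\Big)
+C\tr\Big(\Big(\sum_iX_i^tX_i\Big)^k\Big).
\end{equation}

In this section and the next, $A=(A_\alpha)$ and $B=(B_\alpha)$ are families
of real symmetric $N\times N$ matrices with a common finite index set, and
$v>0$ is such that
\begin{equation}
\label{gram}
\Big\|\sum_\alpha x_\alpha A_\alpha\Big\|_2^2\le v\sum_\alpha x_\alpha^2
\qquad\text{for all real }(x_\alpha).
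\end{equation}
We put $\Sigma:=\sum_\alpha B_\alpha^2$ and
$$\tau=\tau(A,B):=\Big\|\sum_\alpha A_\alpha\otimes B_\alpha\Big\|_{2k}^{2k},
\qquad M:=v^k\,\|\Sigma\|^{k-1}\tr\Sigma.$$
When the matrices come from the edges of a graph, $\tau$ plays the role of
the number of closed walks of length $2k$, and $M$ that of the number of such
walks that run along a tree. Finally, for $G\in\R^{N\times N}$ let
$$L(G):=\sum_{p,q}G(p,q)L_{pq},\qquad
L_{pq}:=\sum_\alpha A_\alpha(p,q)B_\alpha.$$
Note that $L_{pq}=L_{qp}=L_{pq}^t$. Given signs $\zeta=(\zeta_\alpha)$, define
$L^\zeta$ in the same way, with $\zeta_\alpha A_\alpha$ in place of $A_\alpha$.
The following estimates come from iterating \eqref{nck}, a device that goes
back to Haagerup and Pisier \cite{HP}.

\begin{lemma}
\label{norms}
Let the entries of $G\in\R^{N\times N}$, $g,h\in\R^N$ and $\zeta$ be random
signs. Then
\begin{itemize}
\item[(i)] $\E\|L(G)\|_{2k}^{2k}\le CM$,
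\item[(ii)] $\E\|L(gh^t)\|_{2k}^{2k}\le C(\tau+M)$,
\item[(iii)] $\E\|L^\zeta(gh^t)\|_{2k}^{2k}\le CM$.
\end{itemize}
\end{lemma}

\begin{proof}
For $u\in\R^N$, apply \eqref{gram} with $x_\alpha$ equal to a fixed coordinate
of $B_\alpha u$, and sum over the coordinates. This gives
$\sum_{p,q}|L_{pq}u|^2\le v\sum_\alpha|B_\alpha u|^2$, that is,
$\sum_{p,q}L_{pq}^2\le v\Sigma$. A positive semidefinite matrix $R$ satisfies
$\tr(R^k)\le\|R\|^{k-1}\tr R$, and therefore
\begin{equation}
\label{square}
\tr\Big(\Big(\sum_{p,q}L_{pq}^2\Big)^k\Big)\le M.
\end{equation}
Together with \eqref{nck}, this proves (i).

For (ii), write $L(gh^t)=\sum_pg_pD_p$ with the symmetric matrices
$D_p=\sum_qh_qL_{pq}$, and let $D$ be the block column with entries
$D_1,\ldots,D_N$. Since $D^tD=\sum_pD_p^2$, inequality \eqref{nck} for the
signs $g$ yields $\E\|L(gh^t)\|_{2k}^{2k}\le C\,\E\|D\|_{2k}^{2k}$. Now
$D=\sum_qh_q\mathbf L_q$, where $\mathbf L_q$ is the $q$-th block column of
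$\mathbf L=(L_{pq})_{p,q}=\sum_\alpha A_\alpha\otimes B_\alpha$. We have
$$\sum_q\mathbf L_q\mathbf L_q^t=\mathbf L^2,\qquad
\sum_q\mathbf L_q^t\mathbf L_q=\sum_{p,q}L_{pq}^2.$$
So (ii) follows from \eqref{nck} for the signs $h$ and from \eqref{square}.

The family $(\zeta_\alpha A_\alpha)$ also satisfies \eqref{gram}. Applying
(ii) for fixed $\zeta$, and then \eqref{nck} for the signs $\zeta$, we obtain
$$\E\|L^\zeta(gh^t)\|_{2k}^{2k}\le
CM+C\tr\Big(\Big(\sum_\alpha A_\alpha^2\otimes B_\alpha^2\Big)^k\Big).$$
As $\|A_\alpha\|^2\le\|A_\alpha\|_2^2\le v$, the positive semidefinite matrix
$\sum_\alpha A_\alpha^2\otimes B_\alpha^2$ has norm at most $v\|\Sigma\|$ and
trace at most $v\tr\Sigma$. This proves (iii).
\end{proof}

\section{The covariances: Reduction to dihedral orderings}
\label{folding}

Let $(\xi_\alpha)$ be random signs, and put
$$Q_A:=\sum_{\alpha_1,\ldots,\alpha_{2k}\ \text{distinct}}
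\xi_{\alpha_1}\cdots\xi_{\alpha_{2k}}
\tr(A_{\alpha_1}\cdots A_{\alpha_{2k}}).$$
This is the part of degree $2k$ in the multilinear expansion of
$\tr((\sum_\alpha\xi_\alpha A_\alpha)^{2k})$. The goal of this section is the
following estimate. Its form is modeled on Janzer's inequality for graphs
\cite[Lemma 2.1]{Jan}.

\begin{prop}
\label{cov}
Let $\theta=2^{-k}/k$. If \eqref{gram} holds and $0<M\le\tau$, then
$$\big|\E(Q_AQ_B)-4k\tau\big|\le C\tau\,(M/\tau)^\theta.$$
\end{prop}

Assume for the rest of the section that $0<M\le\tau$. A \emph{diagram} is a
multigraph $\Gamma$ without loops on the vertex set
$\mathbb Z/2k\mathbb Z$ in which every vertex has degree two. Let $e_i,e_i'$
be the two edges at the vertex $i$. The value of the diagram is
$$Z(\Gamma):=\sum_p\tr\big(L_{p(e_1)p(e_1')}\,L_{p(e_2)p(e_2')}\cdots
L_{p(e_{2k})p(e_{2k}')}\big),$$
where $p$ runs through all labelings of the edges by elements of $[N]$. For a
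permutation $\pi$ of the vertices, let $\Gamma_\pi$ be the diagram with edges
$\{\pi(l),\pi(l+1)\}$. Inserting the definition of $L_{pq}$, we find
\begin{equation}
\label{zpi}
Z(\Gamma_\pi)=\sum_{\alpha_1,\ldots,\alpha_{2k}}
\tr\big(A_{\alpha_{\pi(1)}}\cdots A_{\alpha_{\pi(2k)}}\big)\,
\tr\big(B_{\alpha_1}\cdots B_{\alpha_{2k}}\big).
\end{equation}
In particular, $Z(\Gamma_{\mathrm{id}})=\tau$. We have
$\Gamma_\pi=\Gamma_{\mathrm{id}}$ exactly for the $4k$ elements $\pi$ of the
dihedral group.

\begin{lemma}
\label{crude}
Every diagram satisfies $|Z(\Gamma)|\le C\tau$. If $\Gamma$ has a double edge,
then $|Z(\Gamma)|\le C\tau(M/\tau)^{1/k}$.
\end{lemma}

\begin{proof}
Attach to the edges $e$ independent vectors $g_e\in\R^N$ of random signs.
Since each edge has two distinct endpoints,
\begin{equation}
\label{rep}
Z(\Gamma)=\E\tr\prod_{i=1}^{2k}L(g_{e_i}g_{e_i'}^t).
\end{equation}
The first bound follows from \eqref{holder} and Lemma \ref{norms}(ii). If $i$
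and $j$ are joined by a double edge, then \eqref{rep} remains true when the
factors $i$ and $j$ are both replaced by $L(G)$, where $G$ is an independent
matrix of random signs. For these two factors we use Lemma \ref{norms}(i).
\end{proof}

To create a double edge we use reflections and the Cauchy-Schwarz inequality,
in the manner of Buchholz's proof of the Khintchine inequality \cite{Buc}.
A \emph{half circle} is a set $I=\{r+1,\ldots,r+k\}$ of vertices. The
reflection $i\mapsto\bar\imath:=2r+1-i$ maps it onto its complement $I^c$.
The \emph{fold} $\Gamma^I$ is the diagram with the following edges:
\begin{itemize}
\item the edges of $\Gamma$ with both ends in $I$, and their mirror images,
\item one edge $\{i,\bar\imath\}$ for each edge of $\Gamma$ that joins a
vertex $i\in I$ to $I^c$.
\end{itemize}

\begin{lemma}
\label{cs}
For every diagram $\Gamma$ and every half circle $I$, we have
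$Z(\Gamma^I)\ge0$ and $Z(\Gamma)^2\le Z(\Gamma^I)Z(\Gamma^{I^c})$.
\end{lemma}

\begin{proof}
Fix a labeling $\ell$ of the edges between $I$ and $I^c$. Let $F_I(\ell)$ be
the product of the factors $L_{p(e_i)p(e_i')}$ over $i=r+1,\ldots,r+k$, in
this order, summed over the labels of the edges inside $I$. Define
$F_{I^c}(\ell)$ likewise. Then
$$Z(\Gamma)=\sum_\ell\tr\big(F_I(\ell)F_{I^c}(\ell)\big).$$
The mirror image of $I$ in $\Gamma^I$ carries the same symmetric factors in
reverse order, so it contributes $F_I(\ell)^t$. Hence
$Z(\Gamma^I)=\sum_\ell\|F_I(\ell)\|_2^2$, and similarly for $I^c$. Now apply
the Cauchy-Schwarz inequality.
\end{proof}

\begin{lemma}
\label{double}
Every diagram $\Gamma\ne\Gamma_{\mathrm{id}}$ can be turned into a diagram
with a double edge by at most $k$ successive folds.
\end{lemma}

\begin{proof}
Suppose that $\Gamma$ has no double edge. It has $2k$ edges and differs from
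$\Gamma_{\mathrm{id}}$, so one of its edges is not of the form $\{i,i+1\}$.
After a rotation, this edge is $\{0,l\}$ with $2\le l\le k$. Let $j$ be the
other neighbor of $0$ in $\Gamma$. Observe that if a half circle contains $0$
but neither of its neighbors, then the corresponding fold has a double edge
at $0$.

If $j\in\{1,\ldots,k\}$, the half circle $\{1-k,\ldots,0\}$ has this property.
So let $j\in\{1-k,\ldots,-1\}$, and fold with $I=\{l-k,\ldots,l-1\}$. This
half circle contains $0$ but not $l$, and its reflection sends $0$ to $2l-1$.
If $j\notin I$, we have obtained a double edge. Otherwise, the neighbors of
$0$ in the new diagram are $j$ and $2l-1$, and $l<2l-1\le2k-1$.

If $2l-1\le k$, we repeat this step with $2l-1$ in place of $l$. After at most
$k-1$ such steps, either a double edge has appeared, or both neighbors of $0$
lie outside $\{0,\ldots,k-1\}$. In the latter case one further fold suffices.
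\end{proof}

By Lemmas \ref{crude} and \ref{cs}, each fold satisfies
$|Z(\Gamma)|/\tau\le C(Z(\Gamma^I)/\tau)^{1/2}$. We iterate this along the
folds of Lemma \ref{double} and then use the second bound in Lemma
\ref{crude}. Since $M\le\tau$, the result is
\begin{equation}
\label{nondihedral}
|Z(\Gamma)|\le C\tau(M/\tau)^\theta
\qquad\text{for all }\Gamma\ne\Gamma_{\mathrm{id}}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{cov}]
Taking the expectation over the signs gives
\begin{equation}
\label{expand}
\E(Q_AQ_B)=\sum_\pi\ \sum_{\alpha_1,\ldots,\alpha_{2k}\ \text{distinct}}
\tr\big(A_{\alpha_{\pi(1)}}\cdots A_{\alpha_{\pi(2k)}}\big)\,
\tr\big(B_{\alpha_1}\cdots B_{\alpha_{2k}}\big).
\end{equation}
In view of \eqref{nondihedral}, it is enough to show that for each $\pi$ the
inner sum differs from $Z(\Gamma_\pi)$ by at most $C\tau(M/\tau)^{1/k}$. The
indicator function of the constraint is
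$$\prod_{i<j}\big(1-\mathbf 1_{\{\alpha_i=\alpha_j\}}\big)
=\sum_{\mathcal F}(-1)^{\#\mathcal F}
\prod_{\{i,j\}\in\mathcal F}\mathbf 1_{\{\alpha_i=\alpha_j\}},$$
where $\mathcal F$ runs through all sets of two-element subsets of $[2k]$. By
\eqref{zpi}, the empty set contributes $Z(\Gamma_\pi)$.

For $\mathcal F\ne\emptyset$ we use Pisier's idea of expressing coincidences
by random signs (see \cite{Pis,HNO}). Take new random signs
$\eta^\omega_\alpha$, $\omega\in\mathcal F$, and put
$\zeta^i_\alpha=\prod_{\omega\in\mathcal F:\,i\in\omega}\eta^\omega_\alpha$.
Then
$$\E\prod_{i=1}^{2k}\zeta^i_{\alpha_i}
=\prod_{\{i,j\}\in\mathcal F}\mathbf 1_{\{\alpha_i=\alpha_j\}}.$$
As in \eqref{rep}, the contribution of $\mathcal F$ is therefore
$$(-1)^{\#\mathcal F}\,\E\tr\prod_{i=1}^{2k}L^{\zeta^i}(g_{e_i}g_{e_i'}^t),$$
where the edges are those of $\Gamma_\pi$. If $i$ belongs to a member of
$\mathcal F$, then $\zeta^i$ is a vector of random signs, and Lemma
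\ref{norms}(iii) applies to the $i$-th factor. There are at least two such
$i$. For all other $i$ we have $L^{\zeta^i}=L$, and Lemma \ref{norms}(ii)
applies. By \eqref{holder}, the contribution is at most
$CM^{1/k}\tau^{1-1/k}$ in absolute value.
\end{proof}

\section{The variances: Spectral truncation}
\label{trunc}

We now prove Theorem \ref{determ}. We may assume that $\vep\le\frac12$ and
$S>0$, and, by homogeneity, that $S=(s+t)/2$. Then
$$\lambda_*:=\frac{S}{\sqrt{st}}\in[1,\sqrt K].$$
Regard $\K^s\oplus\K^t$ as a real Euclidean space of dimension $N=d(s+t)$, and
let $A_\alpha$ be the real symmetric $N\times N$ matrix of the operator
$$\begin{pmatrix}0&X_\alpha\\X_\alpha^*&0\end{pmatrix}.$$
The $A_\alpha$ are pairwise orthogonal, and
$\|A_\alpha\|_2^2=2d\|X_\alpha\|_2^2$. Hence
$\Sigma_0:=\sum_\alpha A_\alpha^2$ has trace $N$, and \eqref{gram} holds with
\begin{equation}
\label{vsmall}
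v=d\delta(s+t)^{-1/k},\qquad Nv^k=d^{k+1}\delta^k.
\end{equation}
With $X_\xi=\sum_\alpha\xi_\alpha X_\alpha$ we have
$\tr((\sum_\alpha\xi_\alpha A_\alpha)^{2k})=2d\tr((X_\xi X_\xi^*)^k)$.
Comparing the parts of degree $2k$ gives
\begin{equation}
\label{qw}
\E Q_A^2=4d^2\,w_k(X).
\end{equation}

Proposition \ref{cov} cannot simply be applied with $B=A$, because a few large
eigenvalues of $\Sigma_0$ may make $M$ larger than $\tau$. For graphs one
would pass to a nearly regular subgraph, as in \cite{Jan}. Here we test $Q_A$
against the polynomial $Q_B$ of a compressed family.

\begin{lemma}
\label{proj}
There is an orthogonal projection $P$ such that the matrices
$B_\alpha=PA_\alpha P$ satisfy
$$\tau(B,B)\ge2d\,\big((1-\vep)\lambda_*\big)^{2k}
\quad\text{and}\quad
\Big\|\sum_\alpha B_\alpha^2\Big\|^{k-1}\le C'\,\tau(B,B),$$
where $C'$ depends only on $k$, $K$ and $\vep$.
\end{lemma}

\begin{proof}
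For $j\ge0$ let $P_j$ be the spectral projection of $\Sigma_0$ for the
interval $[0,2^j]$. Put $B^j_\alpha=P_jA_\alpha P_j$ and
$m_j=N^{-1}\sum_\alpha\|B^j_\alpha\|_2^2$. The sequence $m_j$ is nondecreasing
and equals $1$ for large $j$. Moreover,
\begin{equation}
\label{sigmaj}
\sum_\alpha(B^j_\alpha)^2\le P_j\Sigma_0P_j\le2^j\,\Id.
\end{equation}
The map $\Phi_j(G)=\sum_\alpha B^j_\alpha GB^j_\alpha$ is self-adjoint on the
Euclidean space $\R^{N\times N}$, and its matrix is
$\sum_\alpha B^j_\alpha\otimes B^j_\alpha$. Let $\lambda_j$ be its norm.

Let $\Pi_1,\Pi_2$ be the projections onto $\K^s$ and $\K^t$. They commute with
$\Sigma_0$, hence with $P_j$, and so $\Pi_1-\Pi_2$ anticommutes with every
$B^j_\alpha$. Left multiplication by $\Pi_1-\Pi_2$ thus interchanges the
eigenspaces of $\Phi_j$ for $\lambda_j$ and $-\lambda_j$. If $\K=\C$, the real
matrix $J$ of multiplication by $\sqrt{-1}$ commutes with every $B^j_\alpha$.
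Then $G\mapsto JG$ is a complex structure on each eigenspace of $\Phi_j$, so
the eigenspaces have even dimension. In both cases,
\begin{equation}
\label{mult}
\tau(B^j,B^j)\ge2d\,\lambda_j^{2k}.
\end{equation}

We need two lower bounds for $\lambda_j$. First,
$\langle\Pi_1,\Phi_j(\Pi_2)\rangle=Nm_j/2$ and
$\|\Pi_1\|_2\|\Pi_2\|_2=d\sqrt{st}$, whence
\begin{equation}
\label{first}
\lambda_j\ge m_j\lambda_*.
\end{equation}
Second, for $j\ge1$ the projection $R=P_j-P_{j-1}$ has rank at most
$2^{1-j}N$, because $\tr\Sigma_0=N$. Therefore
$$N(m_j-m_{j-1})\le2\sum_\alpha\|RB^j_\alpha\|_2^2
=2\langle R,\Phi_j(\Id)\rangle\le2\lambda_j\,2^{(1-j)/2}N,$$
which means that
\begin{equation}
\label{second}
\lambda_j\ge2^{(j-3)/2}(m_j-m_{j-1}).
\end{equation}

Choose $j_0=j_0(k,K,\vep)$ such that $\sum_{j>j_0}2^{-j/(2k)}\le\vep$ and
$8^{-k}2^{j_0(k-1)}\ge K^k$. Suppose that $m_j-m_{j-1}>2^{-j/(2k)}$ for some
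$j>j_0$. Then \eqref{second} gives
$$\lambda_j^{2k}\ge8^{-k}2^{j(k-1)}\ge\lambda_*^{2k}.$$
By \eqref{sigmaj} and \eqref{mult}, the lemma holds with $P=P_j$ and $C'=8^k$.
If there is no such $j$, then $m_{j_0}\ge1-\vep$, and \eqref{first} gives
$\lambda_{j_0}\ge(1-\vep)\lambda_*\ge\frac12$. In this case the lemma holds
with $P=P_{j_0}$ and $C'=4^k2^{j_0(k-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{determ}]
Take $B$ from Lemma \ref{proj}. Compression by a projection does not increase
Schatten norms. Hence $B$ satisfies \eqref{gram} with the same $v$ as $A$, and
$\tr\Sigma\le N$. For the same reason $\tau(B,B)\le\tau(A,B)$, since
$\sum_\alpha B_\alpha\otimes B_\alpha$ is the compression of
$\sum_\alpha A_\alpha\otimes B_\alpha$ by $P\otimes\Id$.

The pairs $(A,B)$ and $(B,B)$ have the same quantity $M$, and by
\eqref{vsmall} and Lemma \ref{proj},
$$0<M\le C'd^{k+1}\delta^k\,\tau(B,B).$$
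If $\delta$ is small enough in terms of $k$, $K$ and $\vep$, Proposition
\ref{cov} therefore yields
$$\E(Q_AQ_B)\ge(1-\vep)\,4k\,\tau(A,B),\qquad
\E Q_B^2\le(1+\vep)\,4k\,\tau(B,B).$$
By the Cauchy-Schwarz inequality,
$$\E Q_A^2\ge\frac{(\E(Q_AQ_B))^2}{\E Q_B^2}
\ge\frac{(1-\vep)^2}{1+\vep}\,4k\,\tau(B,B)
\ge\frac{(1-\vep)^{2k+2}}{1+\vep}\,8kd\,\lambda_*^{2k}.$$
In view of \eqref{qw}, and since $\vep$ was arbitrary, this proves the
theorem.
\end{proof}

\section{The variances: Reduction to random signs}
\label{random}

We turn to Theorem \ref{lower}, and suppress $n$ where possible. Write
$\Y=\sum_\alpha Y_\alpha$, where $Y_\alpha$ agrees with $\Y$ on the class
$\alpha$ and vanishes elsewhere. The $Y_\alpha$ are independent and centered.
Matrices supported on different classes are orthogonal. Put
$F=\tr f_n(\W_n)$.

\begin{proof}[Proof of Theorem \ref{lower}(a)]
Let $Y$ denote the family $(Y_\alpha)$. Since $f_n$ is monic of degree $k$,
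expanding the trace gives
$$F=n^{-k}\sum_{\#\Lambda=2k}c_\Lambda(Y)+F_0,$$
where $F_0$ is a sum of terms that each involve at most $2k-1$ classes. By
\eqref{clambda}, $c_\Lambda(Y)$ is $\R$-linear in $Y_\alpha$ for every
$\alpha\in\Lambda$. It is therefore orthogonal in $L^2$ to any function of
$Y$ that does not involve all the classes in $\Lambda$. This covers the
constants, the terms of $F_0$, and the $c_{\Lambda'}(Y)$ with
$\Lambda'\ne\Lambda$. In other words, the displayed sum is the top term of the
Hoeffding decomposition of $F$, and
\begin{equation}
\label{hoeff}
\Var F\ge n^{-2k}\,\E\,w_k(Y).
\end{equation}

The covariance operator of $Y_\alpha$, acting on the real Euclidean space of
matrices supported on $\alpha$, has trace $\#\alpha$. Choose an orthonormal
eigenbasis $(E_i)$ with eigenvalues $(\rho_i)$, and let $X_\alpha$ take the
value $\sqrt{\#\alpha}\,E_i$ with probability $\rho_i/\#\alpha$, independently
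for different $\alpha$. Then every real quadratic form has the same
expectation at $X_\alpha$ as at $Y_\alpha$. Since $c_\Lambda^2$ is a quadratic
form in each of its arguments, replacing one class at a time shows that
$\E\,w_k(Y)=\E\,w_k(X)$.

Every realization of $X$ is an orthogonal family with $S=st$ and
$\max_\alpha\|X_\alpha\|_2^2=\beta_2(n)$. As $\beta_2(n)=o(n^{1-1/k})$,
Theorem \ref{determ} gives
$$w_k(X)\ge(1-o(1))\,\frac{2k}d\,(st)^k,$$
uniformly over the realizations. The claim follows from \eqref{hoeff} and
(E1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(b)]
Let $b$ be a bound for the fourth absolute moments of the entries. Let $\Y'$
be an independent copy of $\Y$, put $X_\alpha=(Y_\alpha-Y_\alpha')/2$, and let
$(\xi_\alpha)$ be random signs independent of $(\Y,\Y')$. The matrix
$$\tfrac12(\Y+\Y')+\sum_\alpha\xi_\alpha X_\alpha$$
has the same law as $\Y$, so we may use it to compute $F$. Given $(\Y,\Y')$,
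the variable $F$ is then a multilinear polynomial in $\xi$ of degree at most
$2k$. For $\#\Lambda=2k$, the coefficient of
$\prod_{\alpha\in\Lambda}\xi_\alpha$ is $n^{-k}c_\Lambda(X)$. Hence
$\E_\xi(F-x)^2\ge n^{-2k}w_k(X)$ for all $x\in\R$.

We have $\E\|X_\alpha\|_2^2=\#\alpha/2$ and
$\E\|X_\alpha\|_2^4\le b(\#\alpha)^2$. Call $\alpha$ \emph{good} if
$\|X_\alpha\|_2^2\le8b\,\#\alpha$. The complementary event contributes at most
$\#\alpha/8$ to $\E\|X_\alpha\|_2^2$. So
$S=\sum_{\alpha\ \text{good}}\|X_\alpha\|_2^2$ has mean at least $3st/8$ and
variance at most $b\beta_2(n)st$, and $\PP(S\ge st/4)\to1$. On this event
Theorem \ref{determ} applies to the good classes. Discarding members of a
family does not increase $w_k$, so for large $n$ we get
$$\E_\xi(F-x)^2\ge\tfrac12\,16^{-k}\nu_k\qquad\text{for all }x\in\R.$$
By Bonami's inequality \cite[Section 9.1]{OD}, a real polynomial $\varphi$ of
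degree at most $2k$ in random signs satisfies
$\E\varphi^4\le9^{2k}(\E\varphi^2)^2$. The Paley-Zygmund inequality then gives
$\PP(\varphi^2\ge\frac12\E\varphi^2)\ge\frac14\,9^{-2k}$. We apply this
conditionally to $\varphi=F-x$ and integrate over $(\Y,\Y')$.
\end{proof}

\section{Deterministic traces and graphs of large girth}
\label{examples}

The examples are randomly signed adjacency matrices of sparse graphs, written
in bases in which all entries have modulus one. We use the fact that, for $h$
a power of two, there is an $h\times h$ matrix $H_h$ with entries $\pm1$ and
orthogonal columns (Sylvester's Hadamard matrix). The first lemma is the
observation behind \cite{Neu}.

\begin{lemma}
\label{tree}
Let $\mathcal G$ be a bipartite graph with sides $U,V$ and girth greater than
$2k$. Let $(u_x)_{x\in U}$ and $(v_y)_{y\in V}$ be orthogonal systems of
nonzero vectors in $\R^s$ and $\R^t$. For real numbers $z_{xy}$, indexed by
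the edges, put
\begin{equation}
\label{graphY}
\Y=\sum_{xy\in\mathcal G}z_{xy}\,u_xv_y^t.
\end{equation}
Then for $1\le j\le k$, the trace $\tr((\Y\Y^t)^j)$ is a polynomial with
nonnegative coefficients in the squares $z_{xy}^2$, and each monomial
$z_{xy}^{2j}$ occurs in it.
\end{lemma}

\begin{proof}
By orthogonality, the trace is a sum over the closed walks of length $2j$ in
$\mathcal G$ that start in $U$, where each step along $xy$ contributes the
factor $z_{xy}|u_x||v_y|$. Such a walk uses at most $2k$ edges, so they form
a tree. A closed walk on a tree traverses each edge an even number of times.
The walk that stays on one edge gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{polygon}]
For $k\in\{2,3,5\}$ and every prime power $q$ there is a $(q+1)$-regular
bipartite graph of girth $2k+2$ and diameter $k+1$. These are the incidence
graphs of projective planes, generalized quadrangles and generalized hexagons
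of order $q$, see \cite{Ben,VM}. Let $q$ be the least power of two with
$q^k\ge(\kappa\vee\mu)n$, and put $h=q^{k-1}$. Then $q$ is of order $n^{1/k}$
and $h$ is of order $n^{1-1/k}$.

We begin with a standard description of this graph. Fix an edge $x_0y_0$, and
consider the paths of length at most $k$ that start at $x_0$ or $y_0$ and do
not use this edge. Their endpoints are distinct because of the girth. They
exhaust the graph, because the distances of any vertex to $x_0$ and $y_0$
differ by one and are at most $k+1$. Together with $x_0y_0$, these paths
therefore form a spanning tree whose inner vertices have degree $q+1$. Let $U$
and $V$ be the sets of leaves that descend from $x_0$ and from $y_0$. They lie
on opposite sides of the bipartition, so the edges outside the tree form a
$q$-regular bipartite graph between $U$ and $V$.

Split $U$ into sets $U_1,\ldots,U_q$ of size $h$ according to the first step
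from $x_0$, and split $V$ into $V_1,\ldots,V_q$ in the same way. A vertex of
$V$ with two neighbors in one $U_i$ would close a cycle of length at most
$2k$. So it has exactly one neighbor in each $U_i$. By symmetry, the edges
between $U_i$ and $V_l$ form a perfect matching for all $i,l$.

Now put $s'=\lfloor\kappa n/h\rfloor$ and $t'=\lfloor\mu n/h\rfloor$, both of
which are at most $q$, and let $s=s'h$ and $t=t'h$. Then (E1) holds. Let
$\mathcal G$ be the graph induced on $U_1\cup\dots\cup U_{s'}$ and
$V_1\cup\dots\cup V_{t'}$, and use these two sets to index the rows and the
columns. Let $X$ be the $s\times t$ matrix with random signs at the edges of
$\mathcal G$ and zeros elsewhere. Define
$$\Y_n=HX,\qquad H=\mathrm{diag}(H_h,\ldots,H_h),$$
with one diagonal block for each $U_i$, $i\le s'$.

The part of $\Y_n$ in $U_i\times\{y\}$ is a column of $H_h$, multiplied by the
sign of the unique edge between $y$ and $U_i$. Thus $\Y_n$ has entries $\pm1$
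and satisfies (E2) and (E3) with the classes $U_i\times\{y\}$. As
$\beta_2(n)=h$, this proves (a). The matrix has the form \eqref{graphY}, with
the columns of $H$ as the $u_x$ and the standard basis as the $v_y$. So (b)
follows from Lemma \ref{tree}.

For (c), note that $\E(XX^t)=t'\,\Id$ and $HH^t=h\,\Id$, so that
$\E\W_n=\frac tn\Id$. Moreover, $\W_n$ is conjugate to $\frac hnXX^t$. For any
fixed $j\ge1$, the moment $s^{-1}\E\tr(\W_n^j)$ is therefore $(h/n)^j$ times
the number of closed walks of length $2j$ that traverse every edge an even
number of times, averaged over their starting row. Row vertices have degree
$t'$ and column vertices have degree $s'$. Both degrees are of order $q$,
while $h/n$ is of order $1/q$.

From a given starting point there are $\calo(q^{j-1})$ such walks with at most
$j$ distinct vertices, and these are negligible. The others are the contour
walks of embedded rooted plane trees with $j$ edges. There are
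$\frac1j\binom ji\binom j{i-1}$ such trees with $i$ vertices at even depth,
and each has $(1+o(1))(s')^{i-1}(t')^{j+1-i}$ embeddings with the given root.
Consequently,
$$\frac1s\,\E\tr(\W_n^j)\longrightarrow
\frac1j\sum_{i=1}^j\binom ji\binom j{i-1}\kappa^{i-1}\mu^{j+1-i}.$$
These are the moments of the compactly supported limit for independent
entries, see \cite[Theorem 2.1]{FLS}.
\end{proof}

\begin{remark}
In this construction, multiply one class by an independent factor that equals
$0$ or $\sqrt2$ with probability $\frac12$ each. Conditions (E1)--(E3) still
hold. By Lemma \ref{tree}, $\tr(\W_n^k)$ now takes exactly two values, so
after standardization it is a random sign. In particular, bounded entries and
$\beta_2(n)=\calo(\sqrt n)$ do not imply a central limit theorem for the
standardized trace of $\W_n^2$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{transfer}]
Let $N=\lfloor(\kappa\wedge\mu)n/4\rfloor$, and take a graph as in the
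hypothesis. It has a bipartite subgraph with at least half of its edges, and
hence a nonempty bipartite subgraph of minimum degree at least
$m=c_0N^\gamma/2$. Form the disjoint union of as many copies of the latter as
fit into $N$ vertices. Call its larger side $V$ and its other side $U$. Then
$N/4\le\#V\le N$ and $\#U\le N$.

Color the vertices of $U$ independently and uniformly with
$r=\lfloor m/(3\log N)\rfloor$ colors. The probability that some vertex of $V$
has no neighbor of some color is at most $Nre^{-m/r}=o(1)$. By Chebyshev's
inequality, the probability that some color is used more than $2N/r$ times is
at most $r^2/N$, which is $o(1)$ since $\gamma\le\frac12$. Fix a coloring for
which neither event occurs. For each $y\in V$ keep exactly one edge to each
color, and call the resulting graph $\mathcal G$. Its girth exceeds $2k$.

Let $h$ be the power of two in $[2N/r,4N/r)$, so that
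$h=\calo(n^{1-\gamma}\log n)$. Put $s=h\lfloor\kappa n/h\rfloor$ and
$t=\lfloor\mu n\rfloor$. Then (E1) holds, $r\le s/h=\calo(r)$, and
$\#V\le t=\calo(\#V)$. Cut $[s]$ into blocks of length $h$ and distribute them
as evenly as possible among the colors. Distribute the elements of $[t]$ as
evenly as possible among the vertices of $V$. Each color receives at least one
and at most $\calo(1)$ blocks, and each vertex of $V$ receives at least one
and at most $\calo(1)$ columns.

Assign distinct columns of $H_h$ to the vertices of each color. For $x\in U$,
let $u_x\in\R^s$ equal the assigned column on every block of the color of $x$,
and vanish elsewhere. For $y\in V$, let $v_y\in\R^t$ be the indicator vector
of the columns given to $y$. Both systems are orthogonal. The supports of the
matrices $u_xv_y^t$, $xy\in\mathcal G$, partition $[s]\times[t]$ into sets of
size $\calo(h)$, and their nonzero entries are $\pm1$. Define $\Y_n$ by
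\eqref{graphY} with random signs $z_{xy}$, and take these supports as the
classes. Then (E2) and (E3) hold, and by Lemma \ref{tree} the traces
$\tr(\W_n),\ldots,\tr(\W_n^k)$ are deterministic.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ben} C.~T. Benson, Minimal regular graphs of girths eight and twelve,
\emph{Canad. J. Math.} 18 (1966), 1091--1094.

\bibitem{BS} J.~A. Bondy and M. Simonovits, Cycles of even length in graphs,
\emph{J. Combin. Theory Ser. B} 16 (1974), 97--105.

\bibitem{Buc} A. Buchholz, Operator Khintchine inequality in non-commutative
probability, \emph{Math. Ann.} 319 (2001), 1--16.

\bibitem{CD} T. Cabanal-Duvillard, Fluctuations de la loi empirique de grandes
matrices al\'eatoires, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37
(2001), 373--402.

\bibitem{Cha} S. Chatterjee, Fluctuations of eigenvalues and second order
Poincar\'e inequalities, \emph{Probab. Theory Related Fields} 143 (2009),
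1--40.

\bibitem{EL} L. Erd\H{o}s and J. Lee, Mesoscopic eigenvalue statistics for
correlated random matrices, arXiv:2607.05848.

\bibitem{Erd} P. Erd\H{o}s, Extremal problems in graph theory, in:
\emph{Theory of Graphs and its Applications (Smolenice, 1963)}, Prague, 1964,
29--36.

\bibitem{FLS} O. Friesen, M. L\"owe and M. Stolz, Gaussian fluctuations for
sample covariance matrices with dependent data, \emph{J. Multivariate Anal.}
114 (2013), 270--287. Numbering as in arXiv:1203.4387.

\bibitem{HP} U. Haagerup and G. Pisier, Bounded linear operators between
$C^*$-algebras, \emph{Duke Math. J.} 71 (1993), 889--925.

\bibitem{HNO} A. Harcharras, S. Neuwirth and K. Oleszkiewicz, Lacunary
matrices, \emph{Indiana Univ. Math. J.} 50 (2001), 1675--1689.

\bibitem{Jan} O. Janzer, Rainbow Tur\'an number of even cycles, repeated
patterns and blow-ups of cycles, \emph{Israel J. Math.} 253 (2023), 813--840.
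Numbering as in arXiv:2006.01062.

\bibitem{Jon} D. Jonsson, Some limit theorems for the eigenvalues of a sample
covariance matrix, \emph{J. Multivariate Anal.} 12 (1982), 1--38.

\bibitem{KMS} T. Kusalik, J.~A. Mingo and R. Speicher, Orthogonal polynomials
and fluctuations of random matrices, \emph{J. Reine Angew. Math.} 604 (2007),
1--46.

\bibitem{LUW} F. Lazebnik, V.~A. Ustimenko and A.~J. Woldar, A new series of
dense graphs of high girth, \emph{Bull. Amer. Math. Soc.} 32 (1995), 73--79.

\bibitem{LP} F. Lust-Piquard, In\'egalit\'es de Khintchine dans $C_p$
$(1<p<\infty)$, \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 303 (1986),
289--292.

\bibitem{Neu} S. Neuwirth, Cycles and 1-unconditional matrices,
\emph{Proc. London Math. Soc.} 93 (2006), 761--790.

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge
University Press, 2014.

\bibitem{Pis} G. Pisier, An inequality for $p$-orthogonal sums in
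non-commutative $L_p$, \emph{Illinois J. Math.} 44 (2000), 901--923.

\bibitem{SSB} J. Schenker and H. Schulz-Baldes, Gaussian fluctuations for
random matrices with correlated entries, \emph{Int. Math. Res. Not.} (2007),
arXiv:math-ph/0607028.

\bibitem{VM} H. Van Maldeghem, \emph{Generalized Polygons}, Birkh\"auser,
1998.

\bibitem{YZ} Y. Yin and W. Zhou, Traces of complex dependence: the GHOST
framework for high-dimensional covariance inference, arXiv:2605.11372.

\end{thebibliography}

\end{document}
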